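# Tracy–Widom law for sample covariance matrices from large fold tensor vectors of fixed base dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest eigenvalues of a sum of $m$ rank-one projections onto independent $k$-fold tensor products of random unit vectors in $\mathbb C^n$. The base dimension $n$ is fixed, $k\to\infty$, and $m$ is proportional to $n^k$. The base vectors are either uniform on the complex sphere, with any $n\ge2$, or have independent uniform phases, with $n\ge4$. We prove that the largest eigenvalues have Tracy–Widom fluctuations about an explicit corrected edge. The correction to the Marčenko–Pastur edge exceeds the fluctuation scale exactly for $n=2,3,4$ in the first model and for $n=4,5,6$ in the second. In particular, the result covers random product states of qubits.

## 1. Introduction

Fix an integer $n$ and a random unit vector $\mathbf y\in\mathbb C^n$. Let $\mathbf y_\alpha^{(l)}$ be independent copies of $\mathbf y$, and put $N=n^k$ and

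$$x_\alpha=\mathbf y_\alpha^{(1)}\otimes\cdots\otimes\mathbf y_\alpha^{(k)},\qquad M_j=\sum_{\alpha=1}^j x_\alpha x_\alpha^* .$$

We study the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of the $N\times N$ matrix $M_m$.

Ambainis, Harrow and Hastings [2] introduced this matrix as a mixture of random product states. For fixed $k$ and $n\to\infty$, they obtained the Marčenko–Pastur law and the limit of $\lambda_1$. They also suggested that $\lambda_1$ fluctuates on the same scale as for $k=1$. The limiting spectral distribution for growing $k$ was studied in [7, 15, 20, 21]. Yuan [22] computed all fixed moments with no restriction on $k$, and used them to bound $\lambda_1$ from below when the base vectors have random length. These papers let $n\to\infty$. As pointed out in [7, 21, 22], the regime of interest in quantum information is that of many subsystems of one fixed dimension. The model with fixed $n$ is stated as an open question in [21].

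Edge universality for columns with dependent coordinates has recently been proved in [5, 17], following the local laws of [10, 16]. Those results require $|x^*Ax-N^{-1}\mathrm{Tr}A|\le N^{-1+o(1)}\|A\|_{\rm HS}$ with high probability, up to fluctuations of the length of $x$. In our regime this fails by a factor $\sqrt N$. If $A$ acts on one tensor factor, then $x^*Ax$ does not concentrate at all.

We work under the following assumptions.

**Assumption 1.** One of the following holds.

- **(S)** $n\ge2$, and $\mathbf y$ is uniform on the unit sphere of $\mathbb C^n$. We set $\varrho=1/(n+1)$.
- **(U)** $n\ge4$, and the entries of $\sqrt n\,\mathbf y$ are independent and uniform on the unit circle. We set $\varrho=1/n$.

**Assumption 2.** $n$ is fixed, $k\to\infty$, and $c:=m/N$ converges to a limit in $(0,\infty)$.

Model (S) is the spherical model of [2], and (U) is a unit-modulus model of [21, 22]. Define

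$$\kappa=N\,\mathbb E|x_1^*x_2|^4=\Big(\frac{1+(n-1)\varrho}{n}\Big)^k,\qquad E_+=(1+\sqrt c)^2\Big(1+\frac{\kappa}{\sqrt c}\Big),\qquad \sigma=\frac{(1+\sqrt c)^{4/3}}{c^{1/6}}.$$

**Theorem 1.** *Under Assumptions 1 and 2, for every fixed $d$, the vector*

$$\big(\sigma^{-1}N^{2/3}(\lambda_i-E_+)\big)_{i\le d}$$

*converges in distribution to the $d$ largest points of the Airy point process. In particular, $\sigma^{-1}N^{2/3}(\lambda_1-E_+)$ converges to the Tracy–Widom law $\mathrm{TW}_2$.*

For qubits, $\kappa=(2/3)^k\approx N^{-0.585}$, which is much larger than $N^{-2/3}$. Section 6 determines all $n$ for which the correction is needed.

The second result locates the spectrum and the Stieltjes transform beyond the edge. Put $r_*=1/(1+\sqrt c)$ and

$$z(r)=\frac1r+\frac c{1-r}+\frac{c^2\kappa\,r^3}{(1-r)^5},\qquad\text{so that } z(r_*)=E_+.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold and fix $0<\omega\le10^{-3}$. For large $k$, with probability at least $1-N^{-90}$, every $r\in[r_*/2,\ r_*-N^{-1/3+\omega}]$ satisfies*

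$$z(r)>\lambda_1,\qquad \Big|\frac1N\mathrm{Tr}\,(z(r)-M_m)^{-1}-r\Big|\le \frac{N^{-2/3-\omega/4}}{r_*-r}.$$

The last term of $z(r)$ begins with $c^2\kappa r^3$. This is the contribution of the shortest crossing sequence $(1,2,1,2)$ to the fourth moment. Thus crossing sequences, which are negligible in [22], move the edge. A similar shift is known for sparse matrices [14]. We do not treat real base vectors, unequal weights, or model (U) with $n\le3$.

Our proof adds the columns one at a time and follows the resolvent along a moving real point. This combines the barrier method [3, 4] with the method of characteristics [1, 19]. One step uses a flow for two resolvents, as in [6]. The main new point is to replace concentration of quadratic forms by a spectral gap for the kernel $|x^*Ry|^2$ on the space of product vectors, where $R$ is the resolvent. We then show that the edge eigenvectors have Gaussian fourth moments against a product vector. This lets us exchange slightly more than $N^{2/3}$ columns for a GUE matrix, by a Green function comparison in the manner of [9]. That many columns suffice because of the relaxation time at the edge [13].

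Section 2 collects estimates on product vectors. Section 3 studies the resolvent flow and proves Theorem 2. Section 4 computes the fourth moments, Section 5 proves Theorem 1, and Section 6 gives the consequence for the centering.

Throughout, $\mathrm{tr}=N^{-1}\mathrm{Tr}$ and $\|A\|_2^2=\mathrm{tr}A^*A$. We write $\|A\|$ for the operator norm and $|v|$ for the Euclidean norm. An event holds *with overwhelming probability* if it fails with probability $O(N^{-D})$ for every $D$. We write $X\prec Y$ if, for every $\epsilon>0$, $|X|\le N^\epsilon Y$ with overwhelming probability.

## 2. Product vectors

### 2.1 Symbols

Let $\mu$ be the law of $x_1$. The letters $x,y,w$ denote product unit vectors, and $\mathbb E_x$ is integration against $\mu$. Norms of functions are $L^q(\mu)$ norms, and $f^\circ=f-\mathbb E_xf$. For a matrix $A$, a vector $v$ and a function $f$, define

$$\langle A\rangle(x)=x^*Ax,\qquad \|v\|_4^4=\mathbb E_x|x^*v|^4,\qquad Q(f)=N\,\mathbb E_x[f(x)xx^*].$$

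Also put $T(A)=Q(\langle A\rangle)$, $\mathcal Tf=\langle Q(f)\rangle$ and $e_y(x)=|x^*y|^2$. Note that $Q(1)=1$ and $\mathbb E_x[\bar f\langle A\rangle]=\mathrm{tr}\,Q(f)^*A$. The operator $\mathcal T$ has kernel $N|x^*y|^2$ and norm one.

The map $T$ is the $k$th tensor power of $A\mapsto\varrho(A+\mathrm{Tr}A)$ in (S), and of $A\mapsto\varrho(A-\mathrm{diag}A+\mathrm{Tr}A)$ in (U). Consider the Weyl operators, that is, tensor products of monomials in the clock and shift matrices. They are unitary and form an orthonormal basis. The *degree* of a Weyl operator is its number of non-identity factors. A Weyl operator of degree $d$ is an eigenvector of $T$ with eigenvalue $\varrho^d$ or $0$, and $\varrho\le1/3$.

We call the functions $\langle A\rangle$ *symbols*. They inherit the orthogonal decomposition by degree and satisfy $\|f\|_\infty\le N^2\|f\|_2$. The map $Q$ vanishes on their orthogonal complement.

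Let $\mathcal P_L$ be the set of real and imaginary parts of Weyl operators with degree in $[1,L]$. Its elements are traceless Hermitian contractions. For each $t>0$ we have $|\mathcal P_{\theta k}|\le N^t$ if $\theta$ is small enough.

**Lemma 2.1.** *Let $\Pi=\mathbb E_x(xx^*)^{\otimes2}$.*

1. *$\kappa\le N^{-0.584}$, $\|\Pi\|\le N^{-3/2}$, and $\|v\|_4^4\le\kappa|v|^4/N$ for all $v$.*
2. *For $y\in\operatorname{supp}\mu$: $\ \|e_y\|_2^2=\kappa/N$, $\ \|Q(e_y)\|_2^2\le N^{-1.847}$, $\ \|\mathcal Te_y\|_2\le N^{-0.97}$, and $\|e_y\|_4\le N^{-1/2}$.*
3. *If $\gamma>0$ is small enough, then $\mu\{y:|x^*y|>N^{-3\gamma}\}\le N^{-400}$ for every product unit vector $x$.*
4. *$|\mathbb E_x[\xi(x)\otimes x]|^2\le N^{-1}\mathbb E_x|\xi|^2$ for vector-valued $\xi$. Hence $\mathrm{tr}\,Q(f)^*AQ(f)\le\mathbb E_x[|f|^2\langle A\rangle]$ for $A\ge0$.*

*Proof.* We have $\mathrm{tr}[yy^*T^i(yy^*)]=N^{-2}(1+(n-1)\varrho^i)^k$. For $i=1,2,3$, the number $1+(n-1)\varrho^i$ is at most $n^{0.416}$, $n^{0.153}$, $n^{0.06}$, respectively. This is checked directly for $n\le5$ and follows by monotonicity for $n\ge6$.

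For one factor, $\|\Pi\|$ equals $2/(n(n+1))$ in (S) and $2/n^2$ in (U). The bound on $\|v\|_4$ is immediate for one factor and tensorizes by Minkowski's inequality. For $v$ in the support of $\mathbf y$, the moment $\mathbb E|\mathbf y^*v|^8$ equals $\binom{n+3}4^{-1}$ in (S). In (U) it equals $2716/4^8$ for $n=4$ and is at most $24/n^4$ in general. So it never exceeds $n^{-2}$. This proves (1) and (2).

By Dini's theorem, $\sup_{|v|=1}\mathbb E|\mathbf y^*v|^{p}\to0$ as $p\to\infty$. Markov's inequality then gives (3). Part (4) is Bessel's inequality for the orthonormal coordinate functions of $\sqrt Nx$. ∎

### 2.2 Martingales

We use the $L^q$-valued Burkholder–Rosenthal inequality [8]. Let $q\in\{2,4\}$ and $p\ge4$, and let $\Delta_i$ be martingale differences with values in an $L^q$ space. Then

$$\Big\|\,\big\|\textstyle\sum_i\Delta_i\big\|_q\Big\|_{L^p}^2\le C_p\Big(\sum_i\big\|\,\|\mathbb E_{i-1}|\Delta_i|^2\|_{q/2}\big\|_{L^{p/2}}+\big\|\sum_i\mathbb E_{i-1}\|\Delta_i\|_q^q\big\|_{L^{p/q}}^{2/q}+\big(\sum_i\mathbb E\|\Delta_i\|_q^p\big)^{2/p}\Big).\tag{2.1}$$

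Here $L^p$ refers to the probability space. We call the three terms the *square function*, the *moment term* and the *jump term*. We always take $p$ arbitrarily large, so (2.1) yields bounds of type $\prec$.

Put $g_j=\langle M_j\rangle-j/N=\sum_{\alpha\le j}e_{x_\alpha}^\circ$.

**Lemma 2.2.** *With overwhelming probability, for all $j\le2m$,*

$$\|M_j\|\le N^{0.01},\quad\|Q(g_j)\|\le N^{-0.423},\quad\|g_j\|_4^2\le N^{-0.49},\quad\big|\|g_j\|_2^2-j\kappa/N\big|\le N^{-0.9}.$$

*Proof.* The first two bounds follow from the matrix Bernstein inequality [18]. For the second, $\|Q(e_y)\|\le\kappa$. Moreover $\mathbb E_yQ(e_y)^2$ commutes with all Weyl operators, so it is a scalar, and this scalar is at most $N^{-1.847}$. The third bound is (2.1) with $q=4$. Finally,

$$\|g_{j+1}\|_2^2-\|g_j\|_2^2=\kappa/N-N^{-2}+2N^{-1}\langle Q(g_j)\rangle(x_{j+1}).$$

The last term is a martingale difference, bounded by $2N^{-1.423}$ while the second bound holds. Apply Azuma's inequality. ∎

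## 3. The resolvent flow

Later sections need a slightly more general matrix. Let $G$ be an independent GUE matrix with entries of variance $1/N$, and let $P_0$ be a deterministic traceless Hermitian contraction. Let $0\le\tau\le N^{-0.3}$ and $|J-m|\le N^{0.7}$. For $j\le J$ and $0<r<1$, write $a=1/(1-r)$ and $\partial=d/dr$, and put

$$H_j=\sqrt\tau\,G+N^{-1/2}P_0+M_j,\qquad z_j=\frac1r+\tau r+\frac jNa+\Big(\frac jN\Big)^2\kappa r^3a^5,\qquad h_j=-\partial z_j.$$

Fix $0<\omega\le10^{-3}$. Let $h_*=N^{-1/3+\omega}$ and $I=\{r\in[r_*/2,1):h_J(r)\ge h_*\}$. This is an interval with right endpoint $r_*+o(1)$. On $I$ we have $h_j-h_{j+1}=(a^2+O(\kappa))/N$. So sums over $j$ are comparable to $N$ times integrals in $h$. Define

$$R_j=(z_j-H_j)^{-1},\qquad W_j=\partial R_j=h_jR_j^2,\qquad b_j=\langle R_j\rangle-r-ar^2g_j,$$

$$\Psi_j=(Nh_j)^{-1/2},\qquad \Lambda_j=\Psi_j+N^{-0.41},\qquad \Xi_j=\Psi_j^2+N^{-0.79}.$$

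The three control parameters increase with $j$, and $Nh_j^3\ge N^{3\omega}$.

Choose $\gamma\le\omega/10$ as in Lemma 2.1(3). Choose $L=\theta_0k$, with $\theta_0>0$ so small that $(n+1)^L|\mathcal P_L|\le N^{\gamma/4}$. The constant $\varepsilon>0$ is chosen last and is sufficiently small. In this section, $X\lesssim Y$ means $|X|\le N^{C\varepsilon}Y$ with an absolute constant $C$.

We define decreasing sets $\mathcal A_j$ of *good* product unit vectors. Let $\mathcal A_{-1}$ contain all of them. A vector $x\in\mathcal A_{j-1}$ belongs to $\mathcal A_j$ if, for all $r\in I$,

$$|x^*R_{j-1}x_j|\le N^{-2\gamma}\qquad(\text{if }j\ge1),\tag{3.1}$$

$$|\langle R_j\rangle(x)-r|\le N^{-\gamma},\qquad|\langle W_j\rangle(x)-1|\le N^{-\gamma},\qquad \|R_jx\|_4^2\le N^\varepsilon\Xi_j.\tag{3.2}$$

Let $\bar\mu$ be the law of a product vector whose factors are drawn independently from the average of the law of $\mathbf y$ and the uniform law on the sphere. Then $\mu\le N\bar\mu$, and $\bar\mu=\mu$ in (S).

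**Proposition 3.1.** *With probability at least $1-N^{-90}$, the following hold for all $j\le J$ and $r\in I$.*

- **(P1)** $0<R_j\le N^\varepsilon h_j^{-2}$.
- **(P2)** $\|b_j\|_2\le N^\varepsilon\Lambda_j$.
- **(P3)** $h_j\,\mathrm{tr}(R_jPR_jP)\le(h_j^{0.4}+N^{-\gamma})\log N$ *for all* $P\in\mathcal P_L$.
- **(P4)** $\bar\mu(\mathcal A_j^c)\le N^{-100}$.

*Moreover,* $h_j|\mathrm{tr}R_j-r|\le N^{-2/3-\omega/2}$.

Theorem 2 is the case $J=m$, $\tau=0$, $P_0=0$, with $0.9\omega$ in place of $\omega$. Indeed, $h_m\asymp r_*-r$ on the interval considered there.

### 3.1 One step

In this subsection, assume that (P1)–(P4) and the bounds of Lemma 2.2 hold at time $j$. We drop the index $j$. Integrals over $\mathcal A^c$ contribute $O(N^{-30})$ to all estimates below and are omitted.

Put $\delta=z_{j+1}-z_j$ and $S=(z_{j+1}-H_j)^{-1}$, and write $h$ for $h_{j+1}\sim h_j$. We have $0\le R-S\le\delta R^2$. Thus $x^*Ry-x^*Sy=O(\Psi^2)$ for good $x,y$, and the bounds above hold for $S$ and $hS^2$ up to constant factors. In particular $|Sx|^2=(1+o(1))/h$ for good $x$.

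Set $a_w=\mathbf 1_{\mathcal A}(w)/(1-\langle S\rangle(w))$, and write $a_\cdot$ for the function $w\mapsto a_w$. If $w=x_{j+1}$ is good, then $R_{j+1}=S+a_wSww^*S>0$. Therefore

$$R_{j+1}-R_j=\frac1NSBS+(1-\mathbb E_w)\big[a_wSww^*S\big],\qquad B=Q(a_\cdot)-N\delta-N\delta^2R.\tag{3.3}$$

We call the first term the *drift*. Put $\beta=a_\cdot-N\delta-a^3r^2g$. Since $N\delta=a+O(\kappa)$, we have $|\beta|\le C(|b|+g^2+\kappa+\Psi^2)$ on $\mathcal A$. By Lemma 2.2,

$$B=Q(\beta)+B',\qquad\|\beta\|_2\le C\|b\|_2+N^{-0.48}\lesssim\Lambda,\qquad\|B'\|\lesssim N^{-0.423}+\frac1{Nh^2}\le 2N^{-\omega}\Lambda.\tag{3.4}$$

**Differentiation rule.** By (P1), $|\partial^pS|\le C_p(N^\varepsilon/h)^pS$ for every $p$, and $|\partial^pa_w|\le C_p(N^\varepsilon/h)^p$. Let $f(r)$ be a Banach-valued polynomial expression in these quantities. On a subinterval of $I$ of length $\ell=hN^{-2\varepsilon}$, the Landau–Kolmogorov inequality gives

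$$\|\partial^if\|\le C_p\big(\ell^{-i}\sup\|f\|+\ell^{p-i}\sup\|\partial^pf\|\big).$$

The last term is negligible for large $p$. So each of the first two derivatives costs a factor $\lesssim1/h$ in our bounds.

Define

$$Kf=h\langle SQ(f)S\rangle .$$

This is a positive semidefinite operator on $L^2(\mu)$ with kernel $Nh\,|x^*Sy|^2$. Let $K^\circ$ be its compression to functions of mean zero. The next lemma is the spectral gap on which the proof rests.

**Lemma 3.2.** *We have $\|K\|\le2$ and $\|K^\circ\|\le\varsigma_j$, where $\varsigma_j\le1/2$ is deterministic. For each $t>0$ there is $t'>0$, independent of $\varepsilon$, such that $\varsigma_j\le N^{-t'}$ whenever $h_j\le N^{-t}$.*

*Proof.* It suffices to consider real symbols $f$. With $F=Q(f)$ and $W=hS^2$,

$$(f,Kf)=h\,\mathrm{tr}(FSFS)\le\mathrm{tr}(F^2W).$$

Lemma 2.1(4) gives $\|K\|\le2$. Now let $f$ have mean zero. Split it into its parts of degree at most $L'$ and greater than $L'$, where $L'=\theta k\le L$.

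*High degree.* Partition the $k$ factors into $s=\lceil4/\gamma\rceil$ blocks, each of size at most $\gamma k/4+1$. Write $f=\sum_{l\le s}f_l$ orthogonally, so that every Weyl component of $f_l$ has degree at least $L'/s$ inside the $l$th block.

Fix such a block $U$ and write $x=x_U\otimes x'$. Let $W(x')$ be the compression of $W$ to the vectors $v\otimes x'$. Inverting the map $T$ of model (S) on $U$ gives

$$\|W(x')-1\|^2\le(n(n+1))^{|U|}\int|\langle W\rangle(x_U\otimes x')-1|^2\,dx_U,$$

where the factors of $x_U$ are uniform. Since $(n(n+1))^{|U|}\le CN^{3\gamma/4}$, (3.2) and (P4) give $\|W(x')\|\le2$ outside a negligible set of $x'$.

Let $Q_U$ be the map $Q$ on the block. Apply the Kadison–Schwarz inequality to the unital completely positive map that integrates over $x'$. This gives

$$\mathrm{tr}(Q(f_l)^2W)\le2\,\mathbb E_{x'}\|Q_U(f_l(\cdot,x'))\|_2^2\le2\cdot3^{-L'/s}\|f_l\|_2^2,$$

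up to a negligible multiple of $\|f_l\|_2^2$. So the high-degree part has Rayleigh quotient at most $2s3^{-L'/s}+N^{-30}$.

*Low degree.* The same inversion shows that the part of $W-1$ of degree at most $2L$ has $\|\cdot\|_2$-norm $O((n+1)^LN^{-\gamma})$. If $f$ has degree at most $L$, then $F^2$ has degree at most $2L$, and $\|F^2\|_2\le|\mathcal P_L|^{1/2}\|F\|_2^2$. Hence

$$\mathrm{tr}(F^2W)=(1+o(1))\|F\|_2^2\le(1/3+o(1))\|f\|_2^2.$$

Taking $L'=L$ proves $\|K^\circ\|\le1/2$.

Alternatively, expand $F$ in $\mathcal P_{L'}$ and use (P3). This bounds the low-degree quotient by $|\mathcal P_{L'}|^2(h_j^{0.4}+N^{-\gamma})\log N$. For $h_j\le N^{-t}$, choose $\theta$ small in terms of $t$ and $\gamma$. ∎

Two consequences are

$$\|Kf^\circ\|_2+\|(Kf)^\circ\|_2\le C\varsigma_j^{1/2}\|f\|_2,\qquad\sum_{i<J}\frac{\varsigma_i^{1/2}}{Nh_i}=o(\log N).\tag{3.5}$$

So Gronwall's inequality with any constant multiple of these weights loses only a factor $N^{o(1)}$.

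**Lemma 3.3.** *Let $\Theta=\sup_{|v|=1}N\|S^{1/2}v\|_4^2$. There is $\delta_1>0$, independent of $\varepsilon$, such that $h\Theta\Lambda\le N^{-\delta_1}$. Moreover,*

$$\|S^{1/2}Q(f)S^{1/2}\|\le\Theta\|f\|_2,\qquad\|SQ(f)v\|_4\le\Theta\|f\|_2\|v\|_4,\qquad\|Sv\|_4\lesssim(Nh^5)^{-1/4}|v|.$$

*Proof.* The first two inequalities follow from $|u^*Q(f)v|\le N\|f\|_2\|u\|_4\|v\|_4$. The third follows from $|x^*Sv|^2\le C|v|^2/h$ on $\mathcal A$ and $\mathbb E_x|x^*Sv|^2\le\|S\|^2|v|^2/N$.

If $h\ge N^{-0.18}$, then $\Lambda\le3N^{-0.41}$, and Lemma 2.1(1) gives $\Theta\le N^{0.208}\|S\|$. Hence $h\Theta\Lambda\lesssim N^{-0.022}$.

If $h\le N^{-0.18}$, then $\Lambda\le3\Psi$. The map $A\mapsto\langle S^{1/2}AS^{1/2}\rangle$ composed with its adjoint is $K/h$. Apply it to $A=vv^*$ and separate the mean. We get $\Theta^2\le\|S\|^2+N\varsigma_j/h$. Thus $h\Theta\Psi\le2N^\varepsilon(Nh^3)^{-1/2}+\varsigma_j^{1/2}$, and Lemma 3.2 applies. ∎

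In particular,

$$\|S^{1/2}(Q(a_\cdot)-N\delta)S^{1/2}\|=o(1/h).\tag{3.6}$$

We also record the contribution of $B'$. For good $x$ we have $\|SB'Sx\|_4\lesssim N^{-\omega}\Lambda(Nh^7)^{-1/4}$. Hence

$$\frac1N\sum_{i<j}\|S_iB_i'S_ix\|_4\lesssim N^{-\omega}\Lambda_j(Nh_j^3)^{-1/4}\le 2N^{-\omega}\Psi_j.\tag{3.7}$$

### 3.2 Proof of Proposition 3.1

Stop at the first time when (P1)–(P4) or the bounds of Lemma 2.2 fail, or the incoming column is not good. We estimate time $j$ on the event that we have not stopped before $j$ and that $x_j\in\mathcal A_{j-1}$. On this event, $R_j-R_0$ is the sum of the stopped increments (3.3). When a fixed vector $x$ is considered, we also stop when it ceases to be good. All quantities have polynomially bounded derivatives in $r$, so a union bound over a fine grid reduces matters to fixed $r$.

At time $0$, expand $R_0$ in powers of $H_0$. The standard bounds for GUE traces and unitary invariance give

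$$\|W_0-1\|\prec N^{-0.15},\qquad x^*(R_0-r)y\prec N^{-1/2},\qquad\mathrm{tr}R_0-r\prec N^{-0.8}.$$

Write $\mathsf s(x,y)=|x^*Sy|^2$, and let $\star$ denote composition of kernels with respect to $\mu$.

**Step 1. Good vectors.** Fix $x$. While $x$ is good, Markov's inequality gives

$$\sum_i\mu\{w:|x^*S_iw|>2N^{-2\gamma}\}\le N^{8\gamma}\sum_i\|S_ix\|_4^4\le N^{-1/2}.$$

We discard the martingale increments for which $|x^*S_iw|>2N^{-2\gamma}$. If $x$ passes the tests (3.1), none is actually discarded. The compensator changes by at most $N^{-1/2}$ times the largest possible increment, which is harmless below.

Let $x,y$ be good, and truncate for both. By (3.4), the drift of $x^*R_iy$ is at most

$$\|\beta\|_2\|Sx\|_4\|Sy\|_4+C\|B'\|\Psi^2\lesssim\Lambda\Xi.$$

The conditional variance is $\lesssim\Xi^2$, and the jumps are $O(N^{-4\gamma})$. For $\langle W_i\rangle(x)$, the differentiation rule gives drift $\lesssim\Lambda\Xi/h$ and variance $\lesssim\Xi^2/h^2$. Its jumps are $O(N^{-2\gamma})$, because $|x^*hS^2w|\le2$. Now

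$$\sum_i\Lambda_i\Xi_i/h_i\lesssim N^{-\omega},\qquad\sum_i\Xi_i^2/h_i^2\lesssim N^{-3\omega}.$$

By (2.1), on the event that $x$ and $y$ pass the tests (3.1),

$$x^*(R_j-r)y\prec N^{-4\gamma},\qquad\langle W_j\rangle(x)-1\prec N^{-2\gamma}.\tag{3.8}$$

Next, regard $R_ix$ as the function $y\mapsto y^*R_ix$ in $L^4(\mu)$. Initially $\|R_0x\|_4^2\le C\Xi_0$. By (3.5), one step contributes to the square function at most

$$C\|(\mathsf s\star\mathsf s)(\cdot,x)\|_2=\frac{C}{Nh}\|K\mathsf s(\cdot,x)\|_2\le\frac C{Nh}\big(\varsigma_i^{1/2}\|Sx\|_4^2+\Psi^2\big).$$

The moment term is $\lesssim N^{-1/4}\Xi_j$, and the squared jumps are $\lesssim N^{-4\gamma}\Xi_j$. By Lemma 3.3, the drift from $Q(\beta)$ is at most $N^{-\delta_1/2}\|Sx\|_4/(Nh)$. The drift from $B'$ is bounded in (3.7).

Let $F_j$ be the $L^p$ norm of the stopped variable $\|R_jx\|_4$. Then (2.1) gives

$$F_j^2\le C_p\Xi_j\log N+C_p\sum_{i<j}\frac{\varsigma_i^{1/2}+N^{-\delta_1/2}}{Nh_i}F_i^2 .$$

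By (3.5), $\|R_jx\|_4^2\prec\Xi_j$. So an $x$ that passes (3.1) satisfies (3.2) with overwhelming probability.

The column $x_j$ is independent of the past. Integrate (3.8) at time $j-1$ over $y\sim\mu$ and use Lemma 2.1(3). This shows that $x$ fails (3.1) with probability at most $N^{-399}$. By Fubini's theorem and Markov's inequality, (P4) fails at time $j$ with probability at most $N^{-200}$.

**Step 2. Proof of (P1).** Fix a large integer $p$. Put $q_i=\langle S^i\rangle(w)$ and $U_i=h^{2i-3}\mathrm{tr}S^i$, so that $U_2=1+o(1)$. The rank-one determinant formula shows that $\mathrm{Tr}R_{j+1}^p-\mathrm{Tr}S^p$ is $p$ times the coefficient of $u^p$ in

$$-\log\Big(1-a_w\sum_{i\ge1}u^iq_{i+1}\Big).$$

The sequence $q_i$ is log-convex. Therefore

$$\mathrm{Tr}R_{j+1}^p-\mathrm{Tr}S^p\le pa_wq_{p+1}+pa_w^2q_2q_p+C_p\Big(q_3q_{p-1}+\sum_{l=3}^pq_2^{l-1}q_{p+2-l}\Big).$$

By convexity, $\mathrm{Tr}S^p-\mathrm{Tr}R_j^p\le-p\delta\,\mathrm{Tr}S^{p+1}$. By (3.6), this term and the mean of $pa_wq_{p+1}$ sum to at most $o(1/h)\,\mathrm{tr}S^p$. On good vectors, $q_2=(1+o(1))/h$.

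For the term $q_3q_{p-1}$, use $q_3=\frac12(h^{-1}\partial)^2\langle S\rangle$. By the differentiation rule, $q_3$ is a combination of $1$ and $g$ with coefficients $O(h^{-3})$, plus a function of $L^2$ norm $\lesssim\Lambda h^{-4}$. Lemmas 2.2 and 3.3 then give

$$\mathbb E_w[q_3q_{p-1}]=\mathrm{tr}\,Q(q_3)S^{p-1}\le Ch^{-3}\mathrm{tr}S^{p-1}+h^{-5}\mathrm{tr}S^{p-2}.$$

Include the decrease of the factor $h^{2p-3}$. The conditional increment of $h_j^{2p-3}\mathrm{tr}R_j^p$ is then at most

$$\frac{a^2}{Nh}\Big(-(p-4)U_p+C_p\max_{2\le i<p}U_i\Big).$$

Hölder's inequality gives $U_i\le CU_p^{(i-2)/(p-2)}$, so the bracket is at most $C_p$. Hence the stopped expectation of $h_j^{2p-3}\mathrm{tr}R_j^p$ is at most $C_p\log N$. Since $p$ is arbitrary, $h_j^2\|R_j\|\prec1$.

**Step 3. Proof of (P3).** Let $\varphi_j=\mathrm{tr}(R_jPR_jP)$ and $Z=SPSPS\ge0$. Since $R_j\ge S+\delta S^2$,

$$\varphi_{j+1}-\varphi_j\le\frac2N\big(a_w\langle Z\rangle(w)-N\delta\,\mathrm{tr}Z\big)+\frac{a_w^2}N\langle SPS\rangle(w)^2.$$

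By (3.6), the first term has mean at most $o(1)\varphi_j/(Nh)$. As in Lemma 3.3, $\|\langle SPS\rangle^\circ\|_2^2\le\|K^\circ\|\varphi_j/h$. The low-degree estimate in Lemma 3.2 gives $|\mathrm{tr}SPS|\le N^{-\gamma/2}/h$. So the mean of the right side is at most

$$0.55\,\frac{h_j-h_{j+1}}{h_j}\varphi_j+\frac{CN^{-\gamma}}{Nh^2}.$$

Its fluctuation is $\lesssim1/(Nh^3)$. By Azuma's inequality, the martingale part is $\lesssim(Nh_j^3)^{-1/2}/h_j$, which is smaller than $N^{-\gamma}/h_j$. Gronwall's inequality gives $\varphi_j\le C(h_j^{-0.6}+N^{-\gamma}/h_j)$ with overwhelming probability.

**Step 4. The trace.** Put $y_j=\mathrm{tr}R_j-r$ and $d=\langle S\rangle-r=ar^2g+\tilde b$, where $\tilde b=b+O(\Psi^2)$. By (3.3),

$$Nh\,\mathbb E_w[y_{j+1}-y_j]=\mathbb E_w[(a_w-N\delta)(1+\partial d)]+O(N^{C\varepsilon}\Psi^2/h).$$

The correction in $z_j$ was chosen so that $N\delta=a+\frac{j\kappa}{2N}\partial(a^4r^4)+O(1/N)$. Expand $a_w=a+a^2d+a^3d^2+O(|d|^3)$. The expectation on the right equals

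$$a^2\,\mathbb E_wd+\frac12\partial\Big[a^2\,\mathbb E_wd^2-a^4r^4\frac{j\kappa}N\Big]+O\Big(\mathbb E_w\big[|d|^3+(d^2+\kappa)|\partial d|\big]+\frac1N\Big).$$

The first term is $a^2y_j+O(\Psi^2)$. In $h_{j+1}y_{j+1}-h_jy_j$ it cancels against the change of $h$, up to $O(\kappa|y_j|+\Psi^2)$.

By Lemma 2.2, the contribution of $g^2$ to the second term cancels up to $O(N^{-0.9})$. The contribution of $\tilde b^2$ is $\lesssim\Lambda^2/h$.

It remains to bound $\mathbb E_w[g\tilde b]$ and $\mathbb E_w[g\,\partial\tilde b]$. They are $\lesssim\sqrt\kappa\Lambda/h$ by Cauchy–Schwarz. They are also $O(\|Q(g)\|)$, because $\tilde b$ and $\partial\tilde b$ are symbols of matrices $A$ with $\mathrm{tr}|A|\le C$. Since $\min(u,v)\le u^{2/3}v^{1/3}$,

$$\min\big(\sqrt\kappa\Lambda/h,\ N^{-0.423}\big)\le C\big(N^{-0.669}+N^{-0.702}\big)/h .$$

On good vectors, $d$ and $\partial d$ are bounded. So $|d|^3\le C(|g|^3+\tilde b^2)$ and $d^2|\partial d|\le C(g^2|\partial d|+\tilde b^2)$. Hence the error term is $\lesssim\Lambda^2+N^{-0.78}+N^{-0.49}\Lambda/h$.

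The martingale increments of $h_jy_j$ are $N^{-1}(1-\mathbb E_w)[a_w(1+\partial d)]$. They are $O(1/N)$ and have variance $\lesssim(\kappa+\Lambda^2/h^2)/N^2$. Summing, we obtain with overwhelming probability

$$h_j|y_j|\lesssim\Psi_j^2+N^{-0.669}.\tag{3.9}$$

This proves the last assertion of the proposition. It also gives $|y_j|\le\Psi_j$.

**Step 5. Two auxiliary norms.** Define

$$\|A\|_\square^4=\mathbb E_{x,y}|x^*Ay|^4,\qquad\|A\|_\sharp^2=N\,\mathbb E_{x,y}\big[|x^*y|^2|x^*Ay|^2\big].$$

We claim that

$$\|R_j-r\|_\square^2\prec\Psi_j^2+N^{-0.97},\qquad\frac1N\sum_{i\le j}\|R_i-r\|_\sharp^2\prec\Lambda_j^2.\tag{3.10}$$

Let $\hat{\mathsf s}(x,y)=|x^*(S-r)y|^2$ and $e(x,y)=|x^*y|^2$. Then $\mathsf s\le2e+2\hat{\mathsf s}$, and therefore

$$\mathsf s\star\mathsf s\le4\,e\star e+4\,\hat{\mathsf s}\star e+2\,\mathsf s\star\hat{\mathsf s}.$$

Apply (2.1) in $L^4(\mu\otimes\mu)$. By Lemma 2.1(2) and (3.5), one step contributes to the square function at most

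$$\frac CN\Big(N^{-0.97}+\frac{\Psi^2}h+\Big(1+\frac{\varsigma_i^{1/2}}h\Big)\|S-r\|_\square^2\Big).$$

The moment and jump terms are $\lesssim\Psi_j^3+N^{-1.08}$.

For the drift, write $SQ(\beta)S=SQ(\beta)(S-r)+rSQ(\beta)$. By Lemma 3.3, the first term has norm at most $N^{-\delta_1/2}\|S-r\|_\square/h$. For the second, $\|Q(\beta)\|\le N^{0.208}\|\beta\|_2$ and $\|Q(\beta)\|_2\le\|\beta\|_2$. Hence $(\mathbb E_y|Q(\beta)y|^4)^{1/4}\lesssim N^{0.104}\Lambda$. By Lemma 3.3, its total contribution is

$$\lesssim N^{-0.146}h_j^{-1/4}\Lambda_j\le N^{-0.04}\Psi_j.$$

The part $B'$ is bounded in (3.7). Gronwall's inequality in $L^p$, as in Step 1, proves the first claim.

For the second claim, Cauchy–Schwarz and Lemma 2.1(1) give

$$\|A\|_\sharp^2\le N^{0.208}\|A\|_\square^2,\qquad\|A\|_\sharp^2\le N^{-1/2}\|A\|_2^2.$$

By the first inequality, the times with $h_i\le N^{-0.22}$ contribute $\prec N^{-0.792}$. If there are such times, then $\Psi_j^2\ge N^{-0.78}$, so this is acceptable.

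For the other times, use (2.1) in the Hilbert norm $\|\cdot\|_\sharp$. We have

$$\mathbb E_w\|Sww^*S\|_\sharp^2=\mathbb E_w\big(\mathsf s(\cdot,w),\mathcal T\mathsf s(\cdot,w)\big)\le8N^{-1.847}+8\|S-r\|_\square^4,$$

and the jumps are $\lesssim\Xi$. So the squared norm of the martingale part is $\prec N^{-0.847}+\Psi_i^2$.

By Lemma 2.1(4), $\|SBS\|_2\lesssim\Lambda h^{-5/2}$. Thus the accumulated drift has squared $\sharp$-norm $\lesssim N^{-1/2}\Lambda_i^2h_i^{-3}$. Its integral over $h_i\ge N^{-0.22}$ is $\lesssim N^{-0.06}\Lambda_j^2$. This proves (3.10).

**Step 6. Proof of (P2).** By (3.3),

$$b_{j+1}-b_j=\frac{K\beta}{Nh}+\frac{\langle SB'S\rangle}N+(1-\mathbb E_w)\big[a_w\mathsf s(\cdot,w)-ar^2e_w\big].$$

For good $w$, the last bracket is at most $C\big(|d(w)|e_w+(e_w\hat{\mathsf s})^{1/2}+\hat{\mathsf s}\big)$ in absolute value. Its mean squared $L^2$ norm is therefore at most

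$$C\big(\kappa\|d\|_2^2/N+\|S-r\|_\sharp^2/N+\|S-r\|_\square^4\big).$$

The jumps are $\lesssim\Xi$. By (3.10) and (2.1), the martingale part is $\prec\Lambda_j$ in $L^2(\mu)$. The terms with $B'$ sum to $\lesssim N^{-\omega}\Lambda_j$. The mean of $b_j$ is $y_j$, which was bounded in Step 4. By (3.4) and (3.5),

$$\|b_j\|_2\le N^{\varepsilon/2}\Lambda_j+C\sum_{i<j}\frac{\varsigma_i^{1/2}}{Nh_i}\|b_i\|_2$$

with overwhelming probability. Gronwall's inequality gives (P2).

Finally, under (P4) an incoming column is not good with probability at most $N^{-99}$. A union bound over $j$ completes the proof. ∎

## 4. Fourth moments at the edge

From now on $r=r_*$ and $a=1/(1-r_*)$, unless $r$ is explicitly varied. Then

$$ca^2r^2=1,\qquad E_+=1/r+ca+O(\kappa),\qquad\sigma^3=r^{-3}+ca^3.$$

We call $H=M_{m-\ell}+\sqrt\tau\,G+s$ *admissible* if $|\ell|\le2N^{2/3+2\omega}$ and

$$\tau=\frac{a^2\ell}N+O(N^{-1}),\qquad s=\frac{(a-a^2r)\ell}N+O(N^{-1}).$$

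With $J=m-\ell$, we then have

$$z_J(r_*)+s=E_++O(N^{-0.9}),\qquad h_J(r_*)=O(\kappa),\qquad z_J''(r_*)=2\sigma^3+o(1).\tag{4.1}$$

Write $R(z)=(z-H)^{-1}$. Let $z_\circ=z_J(\max I)+s$ and $R_\circ=R(z_\circ)$, so that $z_\circ-E_+\asymp h_*^2$. Put

$$\eta=N^{-2/3-20\omega},\qquad\mathcal Z=\{z:|\mathrm{Re}\,z-E_+|\le2N^{-2/3+3\omega},\ \eta/2\le|\mathrm{Im}\,z|\le2\eta\}.$$

We apply Proposition 3.1 with $P_0=0$ and with $P_0=\pm P$ for every $P\in\mathcal P_k$. All conclusions hold together with probability $1-O(N^{-88})$. The exceptional event and the vectors that are not good contribute negligibly to the expectations below.

Let $X\lesssim Y$ now mean $|X|\le N^{C\omega}Y$. For $z\in\mathcal Z$ we have $|R(z)|\lesssim R_\circ$ and $|R(z)-R_\circ|\lesssim N^{-2/3}R_\circ^2$. Hence, for good $x,y$,

$$x^*(R(z)-R_\circ)y\lesssim N^{-1/3},\quad\|R(z)x\|_4\lesssim N^{-1/3},\quad\mathrm{tr}R(z)-r\lesssim N^{-1/3},\quad\|\langle R(z)\rangle-r\|_2\lesssim N^{-0.292}.\tag{4.2}$$

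Let $Y(z)=\mathrm{Tr}\log(z-H)$. Fix $z_1,\dots,z_d,z'\in\mathcal Z$ in the upper half-plane, and set

$$X_i=\pi^{-1}\mathrm{Im}\,(Y(z_i)-Y(z')).$$

Adding a good column $w$ changes $Y(z)$ by $\log(1-\langle R(z)\rangle(w))$. By (4.2), it changes $X_i$ by $\lesssim N^{-1/3}$.

The deviation of the fourth moments of $\mu$ from Gaussian ones is measured by the symmetric bilinear form

$$\mathcal C(A,A')=\mathbb E_x[\langle A\rangle^\circ\langle A'\rangle^\circ]-N^{-1}\mathrm{tr}AA'.$$

**Proposition 4.1.** *There is $\delta_2>0$, depending only on the law of $\mathbf y$, with the following property. Let $\omega$ be small enough, let $H$ be admissible, and let $\Phi$ be a fixed bounded Lipschitz function of $(X_1,\dots,X_d)$. Then, for $\zeta,\zeta',\zeta''\in\mathcal Z$,*

$$\big|\mathbb E\big[\Phi\,\mathcal C(R(\zeta)-R(\zeta'),R(\zeta''))\big]\big|\le N^{-2/3-\delta_2/4}.$$

We first estimate the eigenvectors. Let $u_\alpha$ be orthonormal eigenvectors of $H$, with eigenvalues $\lambda_\alpha(H)$. Put

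$$t_\alpha=1+N^{2/3}(z_\circ-\lambda_\alpha(H)),\qquad f_{\alpha\beta}=N\langle u_\alpha u_\beta^*\rangle-\delta_{\alpha\beta}.$$

The bound $\langle R_\circ^2\rangle\le2/h_*$ on good vectors gives

$$|x^*u_\alpha|\lesssim N^{-1/2}t_\alpha\quad(x\text{ good}),\qquad\sum_\alpha t_\alpha^{-2}\lesssim1,\qquad\|f_{\alpha\beta}\|_2\lesssim t_\alpha t_\beta.\tag{4.3}$$

For a fixed $c_0\in(0,0.01]$, let $R_{\rm far}$ be the resolvent at the parameter $r_*-N^{-2c_0}$. By (P1), and by integrating $W$ over $r$,

$$R_\circ=R_{\rm near}+R_{\rm far},\qquad R_{\rm near}\ge0,\qquad\langle R_{\rm near}\rangle\le2N^{-2c_0}\ \text{ on good vectors},\qquad\|R_{\rm far}\|\le N^{6c_0}.\tag{4.4}$$

**Lemma 4.2.** *One can choose $c_0$, depending only on $n$, so that for every function $U$ of $H$ with $|U|\lesssim R_\circ$,*

$$\|\langle Q(f_{\alpha\beta})U\rangle\|_1+\|\langle UQ(f_{\alpha\beta})\rangle\|_1\lesssim N^{-c_0}t_\alpha t_\beta.$$

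*Proof.* By (P1) with $P_0=\pm P$, we have $z_\circ-H\ge\pm N^{-1/2}P$. Therefore

$$|u_\beta^*Pu_\alpha|\le N^{-1/6}(t_\alpha t_\beta)^{1/2}\qquad(P\in\mathcal P_k).$$

Choose $\theta>0$ with $|\mathcal P_{\theta k}|\le N^{1/6}$, and split $f_{\alpha\beta}$ at degree $\theta k$. For small $c_0$,

$$\|Q(f_{\alpha\beta})\|_2^2\lesssim(3^{-\theta k}+N^{-1/6})t_\alpha^2t_\beta^2\lesssim N^{-8c_0}t_\alpha^2t_\beta^2.$$

Use this bound for $R_{\rm far}$, and Lemma 2.1(4) for $R_{\rm near}$. We obtain

$$\mathrm{tr}\,Q(f_{\alpha\beta})^*R_\circ Q(f_{\alpha\beta})\lesssim N^{-2c_0}t_\alpha^2t_\beta^2.$$

Conclude by Cauchy–Schwarz and $\mathrm{tr}R_\circ\le1$. ∎

**Proof of Proposition 4.1.** The constants are chosen so that $\omega\ll\delta_2\ll c_0$.

**Step 1. Localization.** Put $\xi_l=E_++lN^{-2/3+2\delta_2}+\mathrm i/N$ for $1\le l\le4$, and

$$A_\zeta=R(\zeta)\prod_{l=1}^4(\xi_l-\zeta)R(\xi_l)=R(\zeta)-\sum_lc_lR(\xi_l).$$

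Here $c_l=O(1)$ and $\sum_lc_l=1$.

Let $[A]^2=\|\langle A\rangle^\circ\|_2^2+\|A\|_2^2/N$, so that $|\mathcal C(A,A')|\le[A][A']$. Write $M=M_J$. The point $\mathrm{Re}\,\xi_l$ corresponds to $h\asymp N^{-1/3+\delta_2}$. So (P2) and (4.2) give

$$[R(\zeta)-ar^2M]\lesssim N^{-1/3},\qquad[R(\xi_l)-ar^2M]\lesssim N^{-1/3-\delta_2/2}.$$

By Lemma 2.2,

$$|\mathcal C(R(\zeta)-R(\zeta'),M)|\le2N^{-0.423}\,\mathrm{tr}|R(\zeta)-R(\zeta')|\lesssim N^{-0.75}.$$

We may therefore subtract $ar^2M$ from each resolvent in the proposition. We may then replace each $R(\zeta)-ar^2M$ by $A_\zeta$. The total error is $\lesssim N^{-2/3-\delta_2/2}$.

In the rest of the proof, $\lesssim$ allows factors $N^{C\delta_2}$. It suffices to prove, for $A=A_\zeta$ and $A'=A_{\zeta'}$, that

$$\mathbb E[\Phi\,\mathcal C(A,A')]\lesssim N^{-2/3-c_0}.\tag{4.5}$$

The eigenvalues of these matrices satisfy $A_\alpha,A'_\alpha\lesssim N^{2/3}t_\alpha^{-5}$. In particular $\langle|A|\rangle\lesssim N^{-1/3}$ on good vectors. Write $A=\sum_lp_lR_l$ and $A'=\sum_lp_l'R_l'$ as sums of five resolvents. Each of these resolvents satisfies (4.2), and $\sum p_l=\sum p'_l=0$.

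**Step 2. Removing one column.** Let $D=Q(\langle A'\rangle^\circ)$ and $V=\mathrm{tr}AD=\mathbb E_x[\langle A\rangle^\circ\langle A'\rangle^\circ]$. Lemma 2.1(4) gives $\mathrm{tr}D^*|A|D\lesssim N^{-1}$. Hence

$$\mathrm{tr}|AD|\lesssim N^{-2/3},\qquad\|\langle AD\rangle\|_2\lesssim N^{-2/3}.$$

Also $\mathrm{tr}(H-E_+)AD\lesssim N^{-4/3}$ and $\|H-M\|\le N^{-0.14}$. It follows that $E_+V=\mathrm{tr}MAD+O(N^{-0.8})$.

Apply this identity to the admissible matrix $H+ww^*$, whose quantities we mark by the subscript $+$. The columns are exchangeable, so

$$E_+\,\mathbb E[\Phi_+V_+]=c\,\mathbb E[\Phi_+\,w^*A_+D_+w]+O(N^{-0.8}).\tag{4.6}$$

Write $q_l=\langle R_l\rangle(w)$ and $q_l'=\langle R_l'\rangle(w)$. Then

$$w^*A_+=\sum_l\frac{p_l\,w^*R_l}{1-q_l},\qquad\Delta:=A'_+-A'=\sum_l\frac{p_l'R_l'ww^*R_l'}{1-q_l'},\qquad D_+=D+T(\Delta)-\mathrm{tr}\Delta.$$

By (4.2), $\|\langle\Delta\rangle\|_2\lesssim N^{-2/3}$, and the same bound holds for $A_+-A$. Thus the left side of (4.6) is $E_+\mathbb E[\Phi V]$, up to $\lesssim N^{-1}$. The scalar $\mathrm{tr}\Delta$ contributes $\lesssim N^{-1}$ to the right side, because $w^*A_+w\lesssim N^{-1/3}$.

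Consider the term with $D$. Replace $\Phi_+$ by $\Phi$, and all $q_l$ by $\langle R_\circ\rangle(w)$. The error is $\lesssim N^{-1/3}\sum_l\|\langle R_lD\rangle\|_1$. Since $D=N^{-1}\sum_\beta A'_\beta Q(f_{\beta\beta})$, Lemma 4.2 bounds this by $N^{-2/3-c_0}$. Replacing $1/(1-\langle R_\circ\rangle(w))$ by $a$ then costs $\lesssim N^{-0.292-2/3}$. So this term gives $ca\,\mathbb E[\Phi V]$.

For the term with $T(\Delta)$, we use

$$w^*R_lT(R'ww^*R')w=N\,\mathbb E_x\big[(w^*R_lx)(x^*R'w)(w^*R'x)(x^*w)\big].$$

Hölder's inequality and (4.2) bound this by $\lesssim\|w\|_4\le N^{-0.396}$. We can therefore replace $\Phi_+$ by $\Phi$ and both factors $1/(1-q)$ by $a$. The error is $\lesssim N^{-0.396-0.292}\le N^{-2/3-c_0}$. Define

$$\mathcal I(A,U,U')=N\,\mathbb E_{x,w}\big[(w^*Ax)(x^*Uw)(w^*U'x)(x^*w)\big].$$

Since $E_+-ca=1/r+O(\kappa)$, we arrive at

$$\frac1r\,\mathbb E[\Phi V]=ca^2\,\mathbb E\Big[\Phi\sum_lp_l'\,\mathcal I(A,R_l',R_l')\Big]+O(N^{-2/3-c_0+C\delta_2}).\tag{4.7}$$

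**Step 3. Evaluation of $\mathcal I$.** With $Z_l=R_l'-R_\circ$, the sum in (4.7) equals

$$\mathcal I(A,A',R_\circ)+\mathcal I(A,R_\circ,A')+\sum_lp_l'\,\mathcal I(A,Z_l,Z_l).$$

For normal matrices, Cauchy–Schwarz gives

$$|\mathcal I(A,U,U')|=N\big|\mathrm{Tr}\,\Pi(A\otimes U')\Pi(U\otimes1)\big|\le N\,\mathrm{Tr}\,(|A|\otimes|U'|)\,\Pi(|U|\otimes1)\Pi.$$

By Lemma 2.1(4), $\Pi(|U|\otimes1)\Pi\le N^{-1}\mathbb E_x[\langle|U|\rangle(xx^*)^{\otimes2}]$. By Lemma 2.1(1), the same operator is at most $N^{-3/2}\|U\|\,\Pi$. Hence

$$|\mathcal I(A,U,U')|\le\min\Big(\mathbb E_x\big[\langle|A|\rangle\langle|U|\rangle\langle|U'|\rangle\big],\ N^{-1/2}\|U\|\,\mathbb E_x\big[\langle|A|\rangle\langle|U'|\rangle\big]\Big).$$

The first bound gives $\mathcal I(A,Z_l,Z_l)\lesssim N^{-1}$. Apply the first bound to $R_{\rm near}$ and the second to $R_{\rm far}$. This gives $\mathcal I(A,R_\circ,A')\lesssim N^{-2/3-2c_0}$.

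Finally, integrate over $w$ in the remaining term:

$$\mathcal I(A,A',R_\circ)=\frac1N\sum_{\alpha,\beta}A_\alpha A_\beta'\,\mathbb E_x\Big[(u_\alpha^*x)(x^*u_\beta)\,\big\langle(\delta_{\alpha\beta}+Q(f_{\alpha\beta}))R_\circ\big\rangle\Big].$$

By (4.3) and Lemma 4.2, the terms with $Q(f_{\alpha\beta})$ sum to $\lesssim N^{-2/3-c_0}$. The others give

$$N^{-1}\mathbb E_x[\langle AA'\rangle\langle R_\circ\rangle]=rN^{-1}\mathrm{tr}AA'+O(N^{-0.9}).$$

Insert this in (4.7) and use $ca^2r^2=1$. This proves (4.5). ∎

## 5. Edge fluctuations

### 5.1 Matrices with a Gaussian component

The following lemma is a version of known results on the deformed GUE; see [12, 13]. We include a proof because we only have information to the right of the spectrum.

**Lemma 5.1.** *Let $D$ be a deterministic Hermitian matrix and let $\tau>0$, both depending on $N$. Let $E$ be the minimum of $\zeta+\tau\,\mathrm{tr}(\zeta-D)^{-1}$ over $\zeta>\lambda_1(D)$, attained at $\zeta_0$. Put $R=(\zeta_0-D)^{-1}$ and $\Gamma=(\mathrm{Tr}R^3)^{1/3}$. If $\|R\|/\Gamma\to0$, then any fixed number of the largest points $N(\lambda_i(D+\sqrt\tau G)-E)/(\tau\Gamma)$ converge jointly to the largest Airy points.*

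*Proof.* By [11], the eigenvalues form a determinantal process with kernel

$$\frac{N}{\tau(2\pi\mathrm i)^2}\int d\zeta\oint d\xi\ e^{\frac N{2\tau}((\zeta-y)^2-(\xi-x)^2)}\frac{\det(\zeta-D)}{\det(\xi-D)}\frac1{\zeta-\xi}.$$

The contour for $\xi$ encircles the spectrum of $D$, and $\zeta$ runs over a vertical line to its right.

Let $\alpha_i$ be the eigenvalues of $R/\Gamma$, so that $\sum\alpha_i^3=1$. Put $\psi(u)=\log(1+u)-u+u^2/2$ and $f(v)=\sum_i\psi(\alpha_iv)$. Substitute $\zeta=\zeta_0+v/\Gamma$ and $\xi=\zeta_0+v'/\Gamma$, and rescale $x,y$ as in the statement. Since $\tau\,\mathrm{tr}R^2=1$, the kernel becomes, after conjugation,

$$\frac1{(2\pi\mathrm i)^2}\iint\frac{e^{f(v)-yv-f(v')+xv'}}{v-v'}\,dv\,dv'.$$

By hypothesis, $f(v)\to v^3/3$ locally uniformly. Moreover,

$$\frac d{dt}\mathrm{Re}\,\psi(te^{\mathrm i\theta})=\frac{t^2(\cos3\theta+t\cos2\theta)}{|1+te^{\mathrm i\theta}|^2}.$$

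Take $v$ on the rays $\theta=\pm\pi/3$ and $v'$ on the rays $\theta=\pm4\pi/5$. Modify the contours inside the unit disc so that they avoid the imaginary axis. For $|v|,|v'|\ge1$, the formula gives $\mathrm{Re}f(v)\le-|v|^2/C$ and $\mathrm{Re}f(v')\ge|v'|^2/C$.

Thus the kernel converges to the Airy kernel and is bounded by $Ce^{-(x+y)/C}$ on each right half-line. By Hadamard's inequality, the Fredholm determinants that give the joint distribution functions converge. ∎

### 5.2 Proof of Theorem 1

Fix $\omega$ small enough for Proposition 4.1, and small compared with $\delta_2$. Let $\ell=\lceil N^{2/3+2\omega}\rceil$. For $m-\ell\le j\le m$, put

$$\tau_j=\frac{a^2(m-j)}N,\qquad s_j=\frac{(a-a^2r)(m-j)}N,\qquad H^{(j)}=M_j+\sqrt{\tau_j}\,G+s_j.$$

These matrices are admissible, and $H^{(m)}=M_m$.

**Step 1. The matrix $H^{(m-\ell)}$.** Write $J=m-\ell$ and $\bar\tau=\tau_J\asymp N^{-1/3+2\omega}$. Apply Proposition 3.1 to $M_J$, with no Gaussian component. For $|r-r_*|\le h_*$ we have $h_J(r)\sim\bar\tau$, so $r\in I$. By the trace estimate and (4.1), uniformly for these $r$,

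$$s_J+z_J(r)+\bar\tau\,\mathrm{tr}R_J(r)=E_++(\sigma^3+o(1))(r-r_*)^2+o(N^{-2/3}).$$

The left side is a convex function of $z_J(r)$. Its minimum is therefore attained inside this interval and equals $E_++o(N^{-2/3})$.

By the differentiation rule,

$$\mathrm{tr}R_J^3=\tfrac12(h_J^{-1}\partial)^2\,\mathrm{tr}R_J=(\sigma^3+o(1))\bar\tau^{-3}.$$

Together with (P1), this gives $\|R_J\|/\Gamma\to0$ and $\bar\tau\Gamma/N\sim\sigma N^{-2/3}$. Apply Lemma 5.1 conditionally on $M_J$. It shows that the conclusion of Theorem 1 holds for $H^{(m-\ell)}$.

**Step 2. Exchanging one column.** Let $F$ be a bounded function of $(X_1,\dots,X_d)$ with three bounded derivatives. Write $F(H)$ for its value at a matrix $H$, and $F_i,F_{il}$ for its partial derivatives. As in (4.2), $\lesssim$ allows factors $N^{C\omega}$.

Fix $j>m-\ell$ and let $H=M_{j-1}+\sqrt{\tau_j}G+s_j+a/N$. Let $B_u$ be an independent Hermitian Brownian motion, with $B_u$ distributed as $\sqrt uG$. Then $H^{(j)}=H+ww^*-a/N$ with $w=x_j$. Also, $H^{(j-1)}$ has the law of $H_u=H+B_u-ru$ at time $u=a^2/N$. All these matrices are admissible.

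For a function $\phi$ of $z$, write $\{\phi\}_i=\pi^{-1}\mathrm{Im}(\phi(z_i)-\phi(z'))$. For a function of two variables, $\{\cdot\}_{il}$ applies this operation in each variable. Define

$$\mathcal L(H)=-\frac N2\sum_iF_i\,\{(\mathrm{tr}R-r)^2\}_i+\frac12\sum_{i,l}F_{il}\,\{\mathrm{tr}R(\cdot)R(\cdot)\}_{il}.$$

By Itô's formula, up to a term that does not depend on $z$,

$$dY=-\mathrm{Tr}(R\,dB_u)-\frac N2(\mathrm{tr}R-r)^2du.$$

Thus $\frac d{du}\mathbb EF(H_u)=\mathbb E\mathcal L(H_u)$. By (4.2) and the Itô isometry, the increment of $Y(z)$ up to time $a^2/N$, without that term, has $L^2$ norm $\lesssim N^{-1/3}$. By Cauchy's formula, the increments of $\mathrm{tr}R$ and of $\mathrm{tr}R(z)R(\tilde z)$ have $L^2$ norms $\lesssim N^{-2/3}$ and $\lesssim1$. Therefore $\mathbb E|\mathcal L(H_u)-\mathcal L(H)|\lesssim1$, and

$$\mathbb EF(H^{(j-1)})-\mathbb EF(H)=\frac{a^2}N\mathbb E\mathcal L(H)+O(N^{-0.9}).\tag{5.1}$$

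Passing instead from $H$ to $H^{(j)}$ changes $Y(z)$ into $Y(z+a/N)+\log(1-\langle R(z+a/N)\rangle(w))$. Put $q=\langle R(z)\rangle(w)$. For good $w$, Taylor expansion gives the increment

$$\log(1-r)-a(q-\mathrm{tr}R)-\frac{a^2}2(q-r)^2+\frac{a^2}N\Big(\langle R^2\rangle(w)-\frac12\mathrm{tr}R^2\Big)+\chi(q-r),$$

up to an error $\lesssim N^{-2/3}|q-r|+N^{-1}$. Here $\chi$ is analytic with a triple zero at $0$.

The values of $q$ at $z_i$ and $z'$ differ by $\lesssim N^{-1/3}$. So $\{\chi(q-r)\}_i\lesssim N^{-1/3}|q-r|^2+N^{-1}$. By (4.2), the increments $\Delta X_i$ satisfy $\Delta X_i\lesssim N^{-1/3}$ and

$$\mathbb E_w\Delta X_i=-\frac{a^2}2\big\{(\mathrm{tr}R-r)^2+\mathcal C(R,R)\big\}_i+O(N^{-0.8}),$$

$$\mathbb E_w\Delta X_i\Delta X_l=a^2\big\{N^{-1}\mathrm{tr}R(\cdot)R(\cdot)+\mathcal C(R(\cdot),R(\cdot))\big\}_{il}+O(N^{-0.8}).$$

Expand $F$ to second order. Every term containing $\mathcal C$ is covered by Proposition 4.1. For the first-order terms, this is because

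$$\mathcal C(R(z),R(z))-\mathcal C(R(z'),R(z'))=\mathcal C(R(z)-R(z'),R(z)+R(z')).$$

So (5.1) also holds for $H^{(j)}$, with error $O(N^{-2/3-\delta_2/4})$. Summing over $j$ gives

$$\big|\mathbb EF(M_m)-\mathbb EF(H^{(m-\ell)})\big|\le CN^{2\omega-\delta_2/4}\longrightarrow0.\tag{5.2}$$

**Step 3. Counting eigenvalues.** Fix real numbers $v_1,\dots,v_d$. Put $E_i=E_++\sigma N^{-2/3}v_i$ and $z_i=E_i+\mathrm i\eta$, and let $z'=E_++N^{-2/3+3\omega}+\mathrm i\eta$.

For an admissible $H$, each eigenvalue $\lambda$ contributes to $X_i$ a number in $[0,1]$. Let $\epsilon_N=N^{-2/3-\omega}$, and suppose that $|\lambda-E_i|\ge\epsilon_N$. Since $\lambda<z_\circ$, this contribution differs from $\mathbf 1_{\lambda>E_i}$ by at most

$$\frac{C\eta N^{-2/3+3\omega}}{(\lambda-E_i)^2}\le\frac{C\eta N^{-2/3+9\omega}}{(z_\circ-\lambda)^2}.$$

We have $\mathrm{Tr}R_\circ^2\le2N/h_*$, so these errors sum to $O(N^{-12\omega})$. Hence, with probability tending to one,

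$$\#\{\lambda>E_i+\epsilon_N\}-o(1)\le X_i\le\#\{\lambda>E_i-\epsilon_N\}+o(1).$$

Choose $F=\prod_i\phi_i(X_i)$, where $\phi_i$ is smooth, takes values in $[0,1]$, equals $1$ on $(-\infty,i-2/3]$, and vanishes on $[i-1/3,\infty)$. Up to $o(1)$, $\mathbb EF(H)$ lies between the probabilities of the events

$$\{\lambda_i(H)\le E_i-\epsilon_N\text{ for all }i\le d\}\qquad\text{and}\qquad\{\lambda_i(H)\le E_i+\epsilon_N\text{ for all }i\le d\}.$$

The limiting distribution function is continuous. So Step 1 and (5.2) prove the theorem. ∎

## 6. Application to the Marčenko–Pastur centering

**Corollary 6.1.** *Let Assumptions 1 and 2 hold.*

1. *If $n\ge5$ in model (S), or $n\ge7$ in model (U), then $\sigma^{-1}N^{2/3}(\lambda_1-(1+\sqrt c)^2)$ converges in distribution to $\mathrm{TW}_2$.*
2. *If $n\in\{2,3,4\}$ in model (S), or $n\in\{4,5,6\}$ in model (U), then this quantity tends to $+\infty$ in probability. More precisely,*

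$$\frac{\sqrt c\,\big(\lambda_1-(1+\sqrt c)^2\big)}{(1+\sqrt c)^2\,\kappa}\longrightarrow1\qquad\text{in probability}.$$

*Proof.* In model (S), $N^2\kappa^3=(8n^2/(n+1)^3)^k$. The base exceeds one for $n=2,3,4$ and is less than one for $n\ge5$. In model (U), $N^2\kappa^3=((2n-1)^3/n^4)^k$. The base exceeds one for $n=4,5,6$ and is less than one for $n\ge7$. Both statements now follow from Theorem 1. ∎
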